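# A CLASS OF COMPOSITE REGRESSION ESTIMATORS REGULARIZED BY KERNEL SMOOTHING

Claude

*Autonomous unpublished manuscript*

Smoothing the design with a kernel before fitting a linear model is known to give ridge regression. This article applies the same device to compositions of unknown bounded Borel functions, with the intermediate variables smoothed as well. We assume a bounded regression function, sub-Gaussian errors and a bounded symmetric unimodal kernel of finite variance; the design may have any distribution on a cube. Minimizers of the smoothed sum of squares satisfy an oracle inequality in which the number of parameters is replaced by a weighted sum of minimum cuts determined by the windows. The fitted functions need no smoothness, norm or size constraint. For a given graph in which every function is unknown, a lower bound on the fitting of pure noise shows that this count is correct up to a logarithm. With a compactly supported kernel and local polynomials at several windows, estimators of this class attain Schmidt-Hieber's rate for composite Hölder models, adaptively and without logarithmic factors. For Lipschitz $k$-index models with $k\ge2$ and design in the unit ball, Gaussian smoothing of the design alone attains the minimax rate up to a logarithm, whatever the number of regressors.

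*Key words and phrases.* Smooth regression estimators, noise injection, composite models, degrees of freedom, minimum cut.

## 1. Introduction and statement of the results.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ with $Y=\alpha(X)+\varepsilon$, where $X$ is a $p$-dimensional row vector and $\alpha$ is the regression function. Given probability densities $\delta(\cdot,u)$, put $\hat f_n(x)=n^{-1}\sum_i\delta(x,X_i)$ and $\hat\alpha_n(x)=n^{-1}\sum_iY_i\delta(x,X_i)/\hat f_n(x)$. A *smooth regression estimator* is a function $F$ in a given model that minimizes

$$(1.1)\qquad \int(\hat\alpha_n-F)^2\hat f_n\,dx=\frac1n\sum_{i=1}^n\int(Y_i-F(x))^2\delta(x,X_i)\,dx+\text{const}.$$

Cristóbal Cristóbal, Faraldo Roca and González Manteiga (1987) studied these estimators for $F(x)=x\beta$. They showed that a product kernel gives ridge regression, with the window determining the ridge factor, and they proposed looking for better estimators in the wider class. In a linear model, however, a centered convolution kernel acts only through its covariance. We ask whether smoothing can supply all the regularization that is needed in a model large enough to interpolate the data, and how its strength then depends on the windows.

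The criterion (1.1) has reappeared in two places. For additive $F$ it defines smooth backfitting, analyzed under conditions on the design density by Mammen, Linton and Nielsen (1999). For neural networks it is called training with noise, or vicinal risk minimization [Holmström and Koistinen (1992), Bishop (1995) and Chapelle et al. (2001)]. Zhang, Hsieh and Tao (2018) bound its error through covering numbers. Ding et al. (2023) obtain nearly optimal Sobolev rates by combining it with early stopping or weight decay in a reproducing kernel space.

The closest work concerns noise inside a network. Maass and Orponen (1998) showed that such noise reduces analog computation to the power of finite automata and bounds the Vapnik–Chervonenkis dimension. Pour and Ashtiani (2022) bounded the covering numbers of a noisy composition by those of its components. Optimal or nearly optimal rates in composite models, on the other hand, have been obtained by restricting the fitted functions. The restrictions include roughness penalties [Horowitz and Mammen (2007)], limits on network size [Schmidt-Hieber (2020) and Nagler and Langer (2026)] and norm constraints [Huang et al. (2026)].

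Smoothing only the design cannot replace such restrictions. Consider

$$(1.2)\qquad F(x)=G\Big(p^{-1}\sum_{j=1}^pg_j(x_j)\Big)$$

with unrestricted Borel components. Let $g_j$ map the line injectively into the numbers of $[0,1]$ whose ternary digits are 0 or 1 and vanish outside the positions congruent to $j$ modulo $p$. The sum then determines $x$. Thus every Borel function has the form (1.2), and (1.1) is minimized by the $p$-dimensional estimator $\hat\alpha_n$ itself. We shall therefore smooth the intermediate variables too.

Throughout we assume that

(i) $X\in[-1,1]^p$ and $|\alpha|\le1$;

(ii) $E[e^{y\varepsilon}\mid X]\le e^{y^2\sigma^2/2}$ for all real $y$;

(iii) the kernel $K$ is a symmetric probability density, nonincreasing on $[0,\infty)$, with $K(0)<\infty$ and $\int z^2K(z)\,dz\le1$.

No density is assumed for $X$. We write $\|F\|^2=E[F(X)^2]$ and $\tau(z)=\max(-1,\min(z,1))$, with $\tau$ applied to vectors by coordinates.

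A *scheme* is a directed graph on vertices $1,\dots,J$, $J>p$, whose edges go from smaller to larger indices, together with windows $h_j\ge0$. The first $p$ vertices are the *inputs* and have no parents. Every other vertex carries a Borel function $g_j$ of the values of its parents, taking values in $[-1,1]$. The vertex is *fixed* if $g_j$ is prescribed and *free* if $g_j$ is to be estimated. With $\xi_1,\dots,\xi_J$ independent and of density $K$, define recursively

$$(1.3)\qquad z_j=u_j+h_j\xi_j,\qquad u_j=\begin{cases}x_j,&j\le p,\\ g_j(z_k:k\text{ a parent of }j),&j>p.\end{cases}$$

Let $g$ denote the list of free functions, and put $T_g(x,\xi)=\tau(z_J)$. The estimator $\hat g$ is obtained by minimizing

$$(1.4)\qquad \hat\psi(g)=\frac1n\sum_{i=1}^nE_\xi\big[(Y_i-T_g(X_i,\xi))^2\big].$$

If only the inputs have positive windows, this is (1.1) for a product kernel. Approximate minimizers are allowed and are assumed to be chosen measurably. The fitted regression function is $m_g(x)=E_\xi T_g(x,\xi)$. Writing

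$$R(g)=E\big[(T_g(X,\xi)-\alpha(X))^2\big],\qquad \psi(g)=E[\varepsilon^2]+R(g),$$

we have $E\hat\psi(g)=\psi(g)$ and $\|m_g-\alpha\|^2\le R(g)$.

Give vertex $j$ the *capacity* $c_j=1+2K(0)/h_j$, which is infinite if $h_j=0$. A *cut* for $j$ is a set of vertices other than $j$ that meets every directed path from an input to $j$; it may contain inputs. With empty products equal to 1, define

$$(1.5)\qquad N_j=\min_{\text{cuts }C\text{ for }j}\ \prod_{k\in C}c_k,\qquad D=\sum_{j\text{ free}}N_j\log c_j.$$

Our main result is that $D$ acts as the number of parameters.

**THEOREM 1.6.** *Assume* (i)–(iii).

(a) *Consider a scheme with $D<\infty$. Let $\mathcal G$ be any nonrandom set of lists of free functions, possibly the set of all of them. If $\hat g$ minimizes $\hat\psi$ over $\mathcal G$ to within $\gamma$, then*

$$E\|m_{\hat g}-\alpha\|^2\le ER(\hat g)\le2\inf_{g\in\mathcal G}R(g)+\frac{8(1+\sigma^2)D}{n}+2\gamma.$$

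(b) *Consider countably many schemes $S$ with $D_S<\infty$, and weights $\Lambda_S$ such that $\sum_Se^{-\Lambda_S}\le1$. Put $\operatorname{pen}(S)=4(1+\sigma^2)(D_S+\Lambda_S)/n$. If the scheme and its free functions are chosen to minimize $\hat\psi(g)+\operatorname{pen}(S)$ to within $\gamma$, then*

$$ER(\hat g)\le2\inf_{S,g}\{R(g)+\operatorname{pen}(S)\}+2\gamma.$$

Note that neither the free nor the fixed functions need be continuous. Each free function may, for example, be a truncated neural network of unlimited width, depth and weights. Part (b) is a rule for choosing the windows from the data when a valid $\sigma$ is known.

In (1.2), let $G$ and the $g_j$ be free, let the truncated average be a fixed vertex, and give every vertex the window $h$ and hence a common capacity $c$. Then $D\le(p+1)c\log c$. If $\alpha$ has this form with Lipschitz components taking values in $[-1,1]$, then $\inf R=O(h^2)$. The window $h=(\log n/n)^{1/3}$ therefore gives risk $O((\log n/n)^{2/3})$, the one-dimensional rate up to a logarithm, although the model contains every Borel function bounded by 1.

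The proof expresses (1.4) exactly as an average of ordinary sums of squares over finite models. It uses the fact that unimodal noise is the error made in rounding to a random lattice. This fact is known from subtractive dithering [Roberts (1962)] and its layered versions [Wilson (2000) and Hegazy and Li (2022)], and is related to the averaged histograms of Scott (1985).

The next result shows that the cuts in (1.5) describe the estimator itself. Following Efron (2004), we measure degrees of freedom by the optimism of the minimized criterion.

**THEOREM 1.7.** *Assume* (iii). *Consider a scheme with no fixed vertices, in which every vertex has a directed path to $J$ and every window lies in $(0,1]$. Put $N=\max_{j\text{ free}}N_j$. Let $X$ be uniform on $[-1,1]^p$, and let $Y$ be independent of $X$ and equal to $\pm1$ with equal probabilities. If $\hat g$ minimizes $\hat\psi$ over all lists of free functions to within $\gamma$, then*

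$$\kappa_0\frac{N}{N+n}-4h_J-\gamma\ \le\ E\big[\psi(\hat g)-\hat\psi(\hat g)\big]\ \le\ \frac{16JN\max_j\log c_j}{n}+h_J^2+\gamma,$$

*where $\kappa_0>0$ depends only on $J$ and $K$.*

For a given graph, take $h_J=\gamma=n^{-2}$ and all other windows at least $n^{-2}$. If $N\le n$, then $n$ times the optimism lies between constant multiples of $N$ and $N\log n$ for large $n$. If $N\ge n$, the optimism does not tend to zero.

We turn to rates of convergence. Let $r$ be the largest integer less than $s>0$. A function on a cube is *$(s,B)$-smooth* if its derivatives of orders $0,\dots,r$ are bounded by $B$ and those of order $r$ are Hölder continuous with exponent $s-r$ and constant $B$ in the maximum norm. A *composite class* consists of the functions

$$\alpha=\varphi_q\circ\dots\circ\varphi_0,\qquad \varphi_i:[-1,1]^{d_i}\to[-1,1]^{d_{i+1}},\quad d_0=p,\quad d_{q+1}=1,$$

in which each coordinate of $\varphi_i$ is an $(s_i,B)$-smooth function of $t_i$ of its arguments, $1\le t_i\le d_i$. The choice of these arguments is called the *structure* of $\alpha$. Put

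$$s_i^*=s_i\prod_{l>i}\min(s_l,1),\qquad \rho(n)=\max_{0\le i\le q}n^{-2s_i^*/(2s_i^*+t_i)}.$$

**THEOREM 1.8.** *Assume* (i)–(iii), *let $\alpha$ belong to a composite class, and let $n\ge3$ and $\gamma\le1/n$. Below, $C$ depends only on the class, $K$ and $\sigma$.*

(a) *Suppose that the structure is known and that all $s_i\le1$. Take one free vertex for each coordinate of each $\varphi_i$, with its arguments as parents. Give the arguments of $\varphi_i$ the window $(\log n/n)^{1/(2s_i^*+t_i)}$, and give the last vertex the window $1/n$. Then unrestricted minimization of* (1.4) *yields $E\|m_{\hat g}-\alpha\|^2\le C\rho(n/\log n)$.*

(b) *Suppose that $K$ vanishes outside $[-1,1]$. For arbitrary $s_i>0$ there is a scheme, depending only on $n$, the class and the structure, for which unrestricted minimization of* (1.4) *yields $E\|m_{\hat g}-\alpha\|^2\le C\rho(n)$.*

(c) *For such a kernel and known $\sigma$, there is a weighted countable family of schemes, depending only on $p$, for which the estimator of Theorem* 1.6(b) *satisfies $E\|m_{\hat g}-\alpha\|^2\le C\rho(n)$ for every composite class and every structure.*

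Schmidt-Hieber (2020, Theorem 3), who scales the domains differently, proved that the minimax risk is at least a constant multiple of $\rho(n)$ under the following conditions: the errors are normal, the design density is bounded above and away from zero, $B$ is large, and $t_i\le\min(d_0,\dots,d_{i-1})$. In that range (b) and (c) have exactly the minimax order; his upper bound for sparse networks is $\rho(n)\log^3n$. Rates without logarithms can also be obtained from finite nets in the function class [Yang and Barron (1999)]. Here they come from minimization over arbitrary Borel functions. The schemes in (b) use local polynomials at a sequence of windows, in the spirit of the entropy calculation of Kolmogorov and Tikhomirov (1959).

Our last result concerns the original criterion (1.1), with no intermediate smoothing. Its ridge effect persists in a nonlinear model and removes the dependence on $p$.

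**THEOREM 1.9.** *Assume* (ii), *and let $X$ lie in the Euclidean unit ball of $R^p$. Let $\delta(\cdot,u)$ be the $N_p(u,h^2I)$ density, $0<h\le1$. Let $\hat F$ minimize* (1.1) *to within $1/n$ over all $F(x)=g(xU)$, where $U$ is a $p\times k$ matrix with orthonormal columns and $g:R^k\to[-1,1]$ is Borel. Put $\hat m(u)=\int\hat F(x)\delta(x,u)\,dx$. If $\alpha(x)=\varphi(xU_0)$ has this form with $\varphi$ Lipschitz of constant $B$, then*

$$E\|\hat m-\alpha\|^2\le C\Big(h^2+\frac{h^{-k}\log(2/h)+h^{-2}}{n}\Big),$$

*where $C$ depends only on $k$, $B$ and $\sigma$. For $k\ge2$ and $h=(\log n/n)^{1/(2+k)}$, the risk is $O((\log n/n)^{2/(2+k)})$ uniformly in $p$.*

Even with $U_0$ known, the minimax rate for a uniform design on a $k$-dimensional cube is $n^{-2/(2+k)}$ [Stone (1982)]. Theorem 1.9 comes within a logarithm of it even when $p$ is far larger than $n$. The proof uses Gaussian perturbation of the coefficients, as in Langford and Shawe-Taylor (2003).

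Some limitations should be noted. The results concern approximate global minimizers of exactly integrated criteria, and we give no efficient algorithm for finding them. The estimate of $\alpha$ is the average over the noise; nothing is claimed for the composition evaluated without noise. Finally, we do not close the logarithmic gap in Theorem 1.7.

## 2. Proofs.

We begin with two known lemmas, proved here for completeness. The second is the usual exponential inequality of complexity regularization [cf. Barron (1991)].

**LEMMA 2.1.** *For $h>0$ there is a random shifted lattice in $R$ whose nearest-point map $Q$ has the following properties. For every fixed $u$, $Q(u)$ is distributed as $u+h\xi$, where $\xi$ has density $K$. The expected number of values taken by $Q$ on an interval of length $l$ is at most $1+lK(0)/h$.*

PROOF. Choose $(A,A')$ uniformly under the graph of $K_h(z)=K(z/h)/h$. Let $w(b)$ be the length of the centered interval $\{z:K_h(z)>b\}$, and put $W=w(A')$. Then $A$ has density $K_h$ and, given $W$, is uniform on $(-W/2,W/2)$. Since $A'$ has density $w$, we have $E[1/W]\le K(0)/h$.

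Let $V$ be an independent uniform variable on $[0,1)$, and set

$$Q(u)=W\big(\lfloor u/W-V+\tfrac12\rfloor+V\big).$$

Given $W$, the error $Q(u)-u$ is uniform on $(-W/2,W/2]$, which proves the first assertion. Given $W$, the expected number of jumps of $Q$ in an interval of length $l$ is $l/W$, which proves the second. □

Put $\lambda=1/\{4(1+\sigma^2)\}$ and $\hat\psi_0=n^{-1}\sum_i\varepsilon_i^2$. For a Borel function $F$ with $|F|\le1$, let

$$Z(F)=\tfrac12\|F-\alpha\|^2-\frac1n\sum_{i=1}^n(Y_i-F(X_i))^2+\hat\psi_0.$$

**LEMMA 2.2.** *For every such nonrandom $F$, $Ee^{\lambda nZ(F)}\le1$.*

PROOF. Let $d=F(X)-\alpha(X)$, so that $|d|\le2$ and $(Y-F(X))^2-\varepsilon^2=d^2-2\varepsilon d$. Put $a=\lambda-2\lambda^2\sigma^2\in(0,\lambda]$. By (ii),

$$Ee^{-\lambda(d^2-2\varepsilon d)}\le Ee^{-ad^2}\le1-(a-2a^2)Ed^2\le e^{-\lambda Ed^2/2},$$

because $a-2a^2\ge\lambda-2\lambda^2(1+\sigma^2)=\lambda/2$. Now multiply over the sample. □

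**Proof of Theorem 1.6.** We first represent the criterion as an average, then count the functions being averaged, and finally apply Lemma 2.2.

(I) Fix a scheme with $D<\infty$. For each vertex with $h_j>0$, take a map $Q_j$ from Lemma 2.1 with window $h_j$, independently of the other maps and of the sample. Let $\omega$ denote their collection. Run the recursion (1.3) with $z_j=Q_j(u_j)$ when $h_j>0$, and with $z_j=u_j$ otherwise. Write $F_{g,\omega}(x)$ for the resulting value of $\tau(z_J)$.

For fixed $g$ and $x$, the variables $z_1,\dots,z_{j-1}$ and $u_j$ depend only on the maps $Q_k$ with $k<j$. They are therefore independent of $Q_j$. By Lemma 2.1 and induction, $(z_1,\dots,z_J)$ has the same distribution as in (1.3). Both $R(g)$ and $\hat\psi(g)$ involve only these distributions, one $x$ at a time. We may thus use the same $\omega$ for every $x$, and for every sample and every $g$,

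$$(2.3)\qquad \tfrac12R(g)-\hat\psi(g)+\hat\psi_0=E_\omega Z(F_{g,\omega}).$$

(II) For $h_j>0$, let $A_j=Q_j([-1,1])$ and let $M_j$ be its cardinality. Then $z_j\in A_j$, the $M_j$ are independent, and $EM_j\le c_j$. For each free $j$ choose a cut $C_j$ attaining $N_j$. We may assume that it consists of ancestors of $j$. Since $D<\infty$, the windows are positive at $j$ and throughout $C_j$.

Fix $g$ and $\omega$. Let $V_j$ consist of $j$ and all vertices from which there is a directed path to $j$ containing no vertex of $C_j$. No input belongs to $V_j$, and every parent of a vertex in $V_j$ belongs to $V_j\cup C_j$. By induction through $V_j$, the value $z_j$ is a function of $(z_k)_{k\in C_j}$ alone. It is therefore given by a table, that is, a map

$$\prod_{k\in C_j}A_k\longrightarrow A_j.$$

Conversely, these tables, together with $\omega$ and the fixed functions, determine $z_1,\dots,z_J$ successively from $x$. Let $\mathcal F_\omega$ be the set of functions $x\mapsto\tau(z_J)$ obtained from all possible choices of tables. It does not depend on the sample, it contains $F_{g,\omega}$ for every $g$, and

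$$\log|\mathcal F_\omega|\le H(\omega):=\sum_{j\text{ free}}\Big(\prod_{k\in C_j}M_k\Big)\log M_j.$$

As $j\notin C_j$, independence and Jensen's inequality give $E_\omega H\le D$.

(III) Define

$$\Phi=E_\omega\Big[\lambda n\max_{F\in\mathcal F_\omega}Z(F)-H(\omega)\Big].$$

This is measurable, since the tables can be enumerated using the ranks of the points in each $A_j$. Jensen's inequality, Fubini's theorem and Lemma 2.2 give

$$Ee^\Phi\le E_\omega\Big[e^{-H(\omega)}\sum_{F\in\mathcal F_\omega}Ee^{\lambda nZ(F)}\Big]\le1.$$

For a countable family of schemes, put $\Delta=\sup_S(\Phi_S-\Lambda_S)$. Then $Ee^\Delta\le1$, so $E\Delta\le0$. By (2.3), simultaneously for all $S$ and $g$,

$$(2.4)\qquad R(g)\le2\Big\{\hat\psi(g)-\hat\psi_0+\operatorname{pen}(S)+\frac{\Delta}{\lambda n}\Big\}.$$

Apply (2.4) to the estimator, and bound its penalized criterion by that of any nonrandom competitor plus $\gamma$. Since $E[\hat\psi(g)-\hat\psi_0]=R(g)$ for the competitor, taking expectations proves (b). Part (a) follows in the same way with one scheme, $\Lambda_S=0$ and competitors in $\mathcal G$. □

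**Proof of Theorem 1.7.** Here $\alpha=0$, $\hat\psi_0=1$ and $\psi=1+R$, and (ii) holds with $\sigma=1$. By (2.4) for a single scheme,

$$\psi(\hat g)-\hat\psi(\hat g)\le\hat\psi(\hat g)-1+\frac{16D}{n}+\frac{2\Delta}{\lambda n}.$$

Comparison with $g_J=0$ gives $E\hat\psi(\hat g)\le1+h_J^2+\gamma$, and the upper bound follows. For the lower bound, since $\psi\ge1$, it suffices to show that

$$(2.5)\qquad E\hat\psi(\hat g)\le1-\kappa_0\frac N{N+n}+4h_J+\gamma.$$

We construct a competitor that identifies a cell of the design and transmits a sign chosen for that cell.

(I) Choose a free vertex $v$ with $N_v=N$. Let $P$ range over the directed paths from inputs to $v$; their number $r$ is at most $2^J$. The max-flow min-cut theorem with vertex capacities [Ford and Fulkerson (1962)] provides numbers $f_P\ge0$ such that

$$\sum_Pf_P=\log N,\qquad \sum_{P\ni k}f_P\le\log c_k\quad(k\ne v).$$

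Put $m_P=\lfloor e^{f_P}\rfloor$, and now write $M_k=\prod_{P\ni k}m_P$ and $M=\prod_Pm_P$. Then $M_k\le c_k$ for $k\ne v$, and $M\ge2^{-r}N$.

For each $k\ne v$, divide $[-1,1]$ into $M_k$ equal intervals. Label them by the tuples $(a_P)_{P\ni k}$ with $1\le a_P\le m_P$. The label of a real number $z$ at vertex $k$ is that of the interval containing $\tau(z)$. Each path contains exactly one input, so the labels of $x_1,\dots,x_p$ together form a tuple $a(x)=(a_P)_P$. The tuple $a(X)$ is uniform over its $M$ possible values.

Let $k\ne v$ be a free vertex on at least one of the paths. For each $P\ni k$, it reads the entry $a_P$ from the label of $z_{k'}$, where $k'$ precedes $k$ on $P$. It sets $u_k$ equal to the midpoint of the interval labeled by these entries. The vertex $v$ reads all the entries in the same way and obtains a tuple $\hat a$.

If the noise changes no label, then $\hat a=a(x)$. Every point of an interval of length $2/M_k$ has room $1/M_k$ on at least one side, and $h_kM_k\le1+2K(0)$. Conditionally on the earlier vertices, each label is therefore preserved with probability at least

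$$\kappa=\Pr\{0<\xi<1/(1+2K(0))\}>0.$$

Hence $q_a(x)=\Pr_\xi(\hat a=a)$ satisfies $q_{a(x)}(x)\ge\kappa^J$.

(II) Choose a directed path from $v$ to $J$. It contains none of the vertices other than $v$ that were used in (I). Given signs $b_a$ and $\theta\in[0,1]$, let $u_v=b_{\hat a}$, and let each later vertex on this path return the sign of the value of its predecessor. Multiply the function at $J$ by $\theta$, also when $v=J$. Set all unused free functions equal to zero.

For $b=\pm1$ we have $E\operatorname{sign}(b+h\xi)=b\Pr(|h\xi|<1)$. Consequently

$$u_J^2=\theta^2,\qquad E_\xi u_J=\theta\pi\sum_ab_aq_a(x),$$

where $\pi\in[\kappa^J,1]$ does not depend on $x$, $\theta$ or the signs. Also $E_\xi|T_g-u_J|\le h_J$. With $W_a=n^{-1}\sum_iY_iq_a(X_i)$, this gives

$$\hat\psi(g)\le1-2\theta\pi\sum_ab_aW_a+\theta^2+4h_J.$$

Take $b_a=\operatorname{sign}W_a$, with $\operatorname{sign}0=1$, and $\theta=\pi\sum_a|W_a|\le1$. Then $\hat\psi(\hat g)\le1-\theta^2+4h_J+\gamma$.

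Let $n_a$ be the number of observations with $a(X_i)=a$. It is binomial with mean $\mu=n/M$. Khintchine's inequality, applied conditionally on the design, and Hölder's inequality yield

$$E|W_a|\ge\frac{\kappa^J}{\sqrt3\,n}E\sqrt{n_a},\qquad E\sqrt{n_a}\ge\frac{(En_a)^{3/2}}{(En_a^2)^{1/2}}\ge\frac{\mu}{\sqrt{1+\mu}}.$$

Thus

$$E\theta^2\ge(E\theta)^2\ge\frac{\kappa^{4J}}3\,\frac M{M+n}\ge\frac{2^{-r}\kappa^{4J}}3\,\frac N{N+n},$$

which proves (2.5). □

**Proof of Theorem 1.8.** (a) Let $\eta_i$ be the window of the arguments of $\varphi_i$, and let $\eta_{q+1}=1/n$. The parents of a vertex form a cut for it, so $D\le C\sum_{i\le q}\eta_i^{-t_i}\log n$.

Take as free functions the true components composed with $\tau$. Let $e_i$ be the largest difference between the variables of layer $i$ in (1.3) and their values without noise. Let $\zeta_i$ be the largest $|\xi_j|$ in that layer. Then

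$$e_0\le\eta_0\zeta_0,\qquad e_{i+1}\le Be_i^{s_i}+\eta_{i+1}\zeta_{i+1}.$$

Since $y\mapsto y^{s_i}$ is subadditive,

$$e_{q+1}\le C\sum_{i\le q}(\eta_i\zeta_i)^{s_i^*}+\zeta_{q+1}/n.$$

As $s_i^*\le1$, condition (iii) gives $R(g)\le C\sum_{i\le q}\eta_i^{2s_i^*}+Cn^{-2}$. The windows satisfy $\eta_i^{-t_i}\log n/n=\eta_i^{2s_i^*}$, so Theorem 1.6(a) proves the assertion.

(b) We define a *block* depending on integers $t\ge1$, $r\ge0$, $L\ge0$ and $a$. Its argument $u\in[-1,1]^t$ consists of the values of $t$ earlier vertices with window zero.

First use fixed vertices, one for each coordinate and each level, to form successively coarser copies

$$w^L=\tau(u)+2^{-L}\xi^L,\qquad w^l=\tau(w^{l+1})+2^{-l}\xi^l\quad(l=L-1,\dots,0).$$

Put $y^l=\tau(w^l)$. Since $K$ vanishes outside $[-1,1]$, almost surely

$$|y^l-y^{l+1}|_\infty\le2^{-l},\qquad |u-y^l|_\infty\le2^{1-l}.$$

For each $0\le l\le L$ and each multi-index $\nu$ with $|\nu|\le r$, add a free vertex with window $2^{-(r+2)(L-l)}$. Its parents are $w^l$ and, if $l\ge1$, $w^{l-1}$. Call its value, including the noise, $b_{l\nu}$. The block ends with a fixed vertex of window zero that computes

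$$(2.6)\qquad \tau\Big(\sum_{l=0}^L2^{-a+(r+1)(L-l)}\sum_{|\nu|\le r}b_{l\nu}\,\{2^l(u-y^l)\}^\nu\Big).$$

The $t$ vertices of $w^l$ form a cut for every free vertex of level $l$, because $w^{l-1}$ is computed from $w^l$. The contribution of the block to $D$ is therefore at most

$$(2.7)\qquad C\sum_{l=0}^L2^{lt}(1+L-l)\le C'2^{Lt}.$$

Now let $\varphi:[-1,1]^t\to[-1,1]$ be $(s,B)$-smooth, with $r<s\le r+1$. Let $P_l$ be its Taylor polynomial of degree $r$ at $y^l$, and let $P_{-1}=0$. The coefficient of $\{2^l(u-y^l)\}^\nu$ in $P_l(u)-P_{l-1}(u)$ is

$$2^{-l|\nu|}\,\partial^\nu(\varphi-P_{l-1})(y^l)/\nu!\,.$$

It is a function of the parents of the corresponding free vertex. By Taylor's theorem its absolute value is at most $C_02^{-ls}$, where $C_0$ depends only on $s$, $t$ and $B$.

Choose $a$ so that $C_02^{-Ls}\le2^{-a}<2C_02^{-Ls}$. Then $C_02^{-ls}\le2^{-a+(r+1)(L-l)}$. Take as free function the coefficient divided by $2^{-a+(r+1)(L-l)}$ and truncated by $\tau$; almost surely the truncation has no effect. Apart from the noise at the free vertices, the sum in (2.6) telescopes to $P_L(u)$, which is within $C2^{-Ls}$ of $\varphi(u)$. That noise contributes at most $C2^{-a}\sum_l2^{-(L-l)}$. Hence the output of the block is almost surely within $C2^{-Ls}$ of $\varphi(u)$.

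Give the inputs window zero, and replace each coordinate of $\varphi_i$ by such a block with

$$L_i=\lceil(\log_2n)/(2s_i^*+t_i)\rceil.$$

The errors in successive layers satisfy $e_0=0$ and $e_{i+1}\le Ce_i^{\min(s_i,1)}+C2^{-L_is_i}$. Therefore $e_{q+1}\le C\sum_i2^{-L_is_i^*}$ and $R(g)\le C\rho(n)$. By (2.7), $D\le C\sum_i2^{L_it_i}\le Cn\rho(n)$. Theorem 1.6(a) completes the proof of (b).

(c) Take all schemes formed from finitely many layers of blocks, with a single block in the last layer. Encode each by a finite list of integers $k_1,\dots,k_m$ giving the number and sizes of its layers and the parameters and arguments of its blocks. Put $\Lambda_S=2\sum_i(1+|k_i|)$. Since $\sum_{k\in\mathbb Z}e^{-2(1+|k|)}<1/2$, we have $\sum_Se^{-\Lambda_S}\le1$.

For the scheme in (b), the list has bounded length and its entries are $O(\log n)$. Thus $\Lambda_S\le C\log n\le C'n\rho(n)$, and Theorem 1.6(b) applies. □

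**Proof of Theorem 1.9.** Let $\xi$ now be standard normal in $R^k$. Up to a term independent of $(U,g)$, the criterion is

$$\hat\psi(U,g)=\frac1n\sum_{i=1}^nE_\xi\big[(Y_i-g(X_iU+h\xi))^2\big].$$

Put $R(U,g)=E[(g(XU+h\xi)-\alpha(X))^2]$. Then $\|\hat m-\alpha\|^2\le R(\hat U,\hat g)$ and $R(U_0,\varphi)\le B^2kh^2$.

(I) Obtain $g'$ from $g$ by rounding toward zero to a multiple of $h^2$ on $[-2,2]^k$, and setting $g'=0$ elsewhere. Each coordinate of $xU$ lies in $[-1,1]$ when $x$ is in the unit ball. Chebyshev's inequality therefore gives $E_\xi|g-g'|(xU+h\xi)\le(k+1)h^2$. It follows that, for all $U$ and $g$,

$$(2.8)\qquad |R(U,g)-R(U,g')|+|\hat\psi(U,g)-\hat\psi(U,g')|\le(k+1)h^2\Big(6+\frac2n\sum_i|Y_i|\Big).$$

The expectation of the right side is at most $Ch^2$.

(II) Put $h'=h/\sqrt2$. Extend $x$ to the unit vector $x^+=(x,(1-|x|^2)^{1/2})$, and extend $U$ to $U^+$ by adding a zero row. Let $\mu_U$ be the law of a $(p+1)\times k$ matrix $\Gamma$ with mean $U^+$ and independent normal entries of variance $h'^2$. Let $\mu_0$ be the corresponding centered law.

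Let $Q$ act on the $k$ coordinates by independent maps from Lemma 2.1, for the normal kernel and window $h'$. Denote these maps by $\omega$. If $\Gamma$ has law $\mu_U$ and is independent of $\omega$, then $Q(x^+\Gamma)$ is distributed as $xU+h\xi$.

Given $\omega$, the function $g'\circ Q$ is determined by the values of $g'$ at the $M(\omega)$ lattice points in $[-2,2]^k$. There are at most $e^{H(\omega)}$ possibilities, where $H(\omega)=M(\omega)\log(3/h^2)$. Lemma 2.1 gives $E_\omega H\le Ch^{-k}\log(2/h)$. Let $\mathcal F_{\Gamma,\omega}$ be the resulting finite set of functions $x\mapsto g'(Q(x^+\Gamma))$, and define

$$\Phi(\Gamma)=E_\omega\Big[\lambda n\max_{F\in\mathcal F_{\Gamma,\omega}}Z(F)-H(\omega)\Big].$$

As in part (III) of the proof of Theorem 1.6, $Ee^{\Phi(\Gamma)}\le1$ for each fixed $\Gamma$. Thus $\Delta=\log\int e^\Phi\,d\mu_0$ satisfies $E\Delta\le0$.

The Kullback–Leibler divergence of $\mu_U$ from $\mu_0$ is $k/(2h'^2)=k/h^2$, whatever the value of $p$. Jensen's inequality therefore gives $\int\Phi\,d\mu_U\le k/h^2+\Delta$ for every $U$. Averaging as in (2.3), we obtain, simultaneously for all $U$ and $g$,

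$$\tfrac12R(U,g')-\hat\psi(U,g')+\hat\psi_0\le\frac{E_\omega H+k/h^2+\Delta}{\lambda n}.$$

Apply this to $(\hat U,\hat g)$, use (2.8) and $\hat\psi(\hat U,\hat g)\le\hat\psi(U_0,\varphi)+1/n$, and take expectations. This gives the stated bound. □

## REFERENCES

Barron, A. R. (1991). Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics* (G. Roussas, ed.) 561–576. Kluwer, Dordrecht.

Bishop, C. M. (1995). Training with noise is equivalent to Tikhonov regularization. *Neural Comput.* **7** 108–116.

Chapelle, O., Weston, J., Bottou, L. and Vapnik, V. (2001). Vicinal risk minimization. *Adv. Neural Inf. Process. Syst.* **13**.

Cristóbal Cristóbal, J. A., Faraldo Roca, P. and González Manteiga, W. (1987). A class of linear regression parameter estimators constructed by nonparametric estimation. *Ann. Statist.* **15** 603–609.

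Ding, L., Hu, T., Jiang, J., Li, D., Wang, W. and Yao, Y. (2023). Random smoothing regularization in kernel gradient descent learning. arXiv:2305.03531.

Efron, B. (2004). The estimation of prediction error: Covariance penalties and cross-validation. *J. Amer. Statist. Assoc.* **99** 619–632.

Ford, L. R. and Fulkerson, D. R. (1962). *Flows in Networks*. Princeton Univ. Press.

Hegazy, M. and Li, C. T. (2022). Randomized quantization with exact error distribution. In *Proc. IEEE Information Theory Workshop*.

Holmström, L. and Koistinen, P. (1992). Using additive noise in back-propagation training. *IEEE Trans. Neural Networks* **3** 24–38.

Horowitz, J. L. and Mammen, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Ann. Statist.* **35** 2589–2619.

Huang, S., Fiorito, L., Rosasco, L. and Poggio, T. (2026). Learning sparse compositional functions with norm-constrained neural networks. arXiv:2605.25608.

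Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* **14**(2) 3–86.

Langford, J. and Shawe-Taylor, J. (2003). PAC-Bayes and margins. *Adv. Neural Inf. Process. Syst.* **15**.

Maass, W. and Orponen, P. (1998). On the effect of analog noise in discrete-time analog computations. *Neural Comput.* **10** 1071–1095.

Mammen, E., Linton, O. and Nielsen, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Ann. Statist.* **27** 1443–1490.

Nagler, T. and Langer, S. (2026). Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539.

Pour, A. F. and Ashtiani, H. (2022). Benefits of additive noise in composing classes with bounded capacity. arXiv:2206.07199.

Roberts, L. G. (1962). Picture coding using pseudo-random noise. *IRE Trans. Inform. Theory* **8** 145–154.

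Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* **48** 1875–1897.

Scott, D. W. (1985). Averaged shifted histograms: Effective nonparametric density estimators in several dimensions. *Ann. Statist.* **13** 1024–1040.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.

Wilson, D. B. (2000). Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP). In *Monte Carlo Methods* (N. Madras, ed.). *Fields Inst. Commun.* **26**. Amer. Math. Soc., Providence, R.I.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27** 1564–1599.

Zhang, C., Hsieh, M.-H. and Tao, D. (2018). Generalization bounds for vicinal risk minimization principle. arXiv:1811.04351.
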